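# Flip-Flops and Symmetries Are the Only Obstructions to Generic Physical State Reconstruction in Nondegenerate Block-Parameterized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reconstruction of the physical state of a single-input single-output linear system with unknown parameters, perturbed by an unknown exosystem of known order. Known observers for arbitrary state-space forms postulate an explicit inverse of the map from physical parameters to transfer function coefficients. We determine when this inverse exists under two main restrictions: the parameters enter affinely through independent scalar or matrix blocks, and the system is generically minimal and nondegenerate, that is, the coefficients never all vanish at a complex, possibly infinite, parameter value. For such systems: (*i*) at generic parameters every ambiguity is composed of flip-flops and symmetries; (*ii*) for bounded, finitely exciting and nonresonant signals, the state can be reconstructed for almost all parameters if and only if neither is present, and then a division-free observer converges exponentially; (*iii*) for two classes of networks with unknown node parameters, the criterion is a condition on the graph. The proof classifies the finite linear projections of products of Grassmannians, up to a birational map of the image.

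## I. Introduction

Classical adaptive observers [1] estimate the state of the observer canonical form. To obtain the speeds, currents or temperatures of the original model, one also needs a change of coordinates that depends on the unknown physical parameters. Two lines of research bear on this step.

The first designs observers under the hypothesis that the parameters can be recovered. Glushchenko and Lastochkin [2]–[4] write the inverse of the coefficient map as a quotient and obtain a division-free law by dynamic regressor extension and mixing (DREM) [5]. In [4], building on [6], they allow a fully unknown exosystem. They expect their hypotheses to hold for most physical models. These papers do not identify the models for which they hold, or say whether another observer could succeed when they fail.

The second studies global structural identifiability [7], [8]. Elimination algorithms decide it for one model at a time [9]. Structural criteria are known for series-parallel spring-dashpot networks [10], undirected networks with suitably placed sensors [11], unknown interconnection matrices [12] and separable networks [13]. Local identifiability does not suffice in general [14].

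The work closest to ours is geometric. For a single matrix block, the coefficient map is a linear projection of a Grassmannian, as in pole placement [15]. Huang, Sottile and Zelenko [16] studied when such a projection has degree greater than one. They showed that a nontrivial automorphism preserving its fibres is a Lagrangian involution. Other sources of non-injectivity were excluded in [17] for the Grassmannian of 3-planes in $\mathbb C^6$ and centres of projection of dimension at most five.

This paper classifies all generic ambiguities of nondegenerate systems, for any number and size of blocks (Theorem 1). The classification gives a necessary and sufficient condition for physical state reconstruction (Theorem 2). It also extends the conclusion of [17] to every Grassmannian and every centre disjoint from it.

The main idea of the proof, deforming rational curves in the image and pulling back differential forms along them, comes from Lazarsfeld [18] and Hwang and Mok [19]. They treat smooth images of homogeneous spaces of Picard number one, whereas here the source is a product and the image may be singular. The observer architecture is that of [2], [4].

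**Notation and Definitions.** The $i$th unit vector is $e_i$, and "generic" means outside a proper algebraic subset.

The parameter $\theta=(\Theta_1,\dots,\Theta_r)$ consists of $m_j\times p_j$ blocks with $n_\theta$ independent entries in total. The row space of $[I\ \ \Theta_j]$ is a point of the Grassmannian $X_j$ of $m_j$-planes in $\mathbb C^{m_j+p_j}$. The remaining points of $X_j$ are the infinite values of $\Theta_j$. The minors of $\Theta_j$, including the empty minor 1, are Plücker coordinates on $X_j$. For a scalar block, $X_j=\mathbb C\cup\{\infty\}$.

For nonempty $K\subset\{1,\dots,r\}$, put $X_K=\prod_{j\in K}X_j$ and $n_K=\dim X_K$. Let $\mathcal V_K$ be spanned by the products of one minor from each block in $K$. The index is omitted when $K$ contains all blocks.

**Definition 1.** *A subspace $\mathcal W\subset\mathcal V$ is nondegenerate if its members, as forms in the Plücker coordinates, have no common zero on $X$. A spanning set of $\mathcal W$ then defines a map $F$ from $X$ to a projective space.*

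**Definition 2.** *Let $\mathcal W_K\subset\mathcal V_K$ be spanned by the polynomials obtained from members of $\mathcal W$ by assigning values to the blocks outside $K$. The set $K$ is a flip-flop if*
$$\dim\mathcal W_K=n_K+1$$
*and $X_K$ is not a projective space, that is, $K$ is not a single row or column block.*

If $\mathcal W$ is nondegenerate, $F$ depends on the blocks of a flip-flop only through the map $\pi_K:X_K\to\mathbb P^{n_K}$ defined by $\mathcal W_K$. This map is onto, and its degree is
$$\deg X_K=n_K!\prod_{j\in K}\prod_{i=0}^{m_j-1}\frac{i!}{(p_j+i)!}\ \ge 2 .$$
For scalar blocks the degree is $|K|!$, as in inverse eigenvalue problems [20]. The name comes from pharmacokinetics, where the rates in $1/((s+\theta_1)(s+\theta_2))$ can be exchanged. In general the solutions of a flip-flop are not permutations of each other (Section IV).

**Definition 3.** *A symmetry is an automorphism $g$ of $X$ with $F\circ g=F$.*

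By Chow's theorem [21], the identity component $\mathrm{Aut}^0X$ consists of blockwise linear-fractional transformations. The other components arise by permuting and transposing blocks.

## II. Problem Statement

Consider the system
$$E(\theta)\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}x, \tag{1}$$
where $x\in\mathbb R^n$ is the physical state, the scalars $u,y$ are measured, and the scalar $\delta$ is not. The vector $C$ and the nonzero polynomial map $D$ are known, and
$$[\,sE(\theta)-A(\theta)\ \ \ B(\theta)\,]=\Pi_0(s)+\sum_{j=1}^rU_j\Theta_jV_j(s) \tag{2}$$
with known real matrices $\Pi_0(s),U_j,V_j(s)$. Put
$$a=\det(sE-A),\qquad b=C^{\rm T}\mathrm{adj}(sE-A)B,\qquad c=C^{\rm T}\mathrm{adj}(sE-A)D .$$

Let $\Psi(\theta)$ be the vector of coefficients of $a$ and $b$ in $s$, and let $\psi=\Psi/\det E$. Both $a$ and $b$ are determinants of (2) with one constant row appended. By the Cauchy–Binet formula, the entries of $\Psi$ lie in $\mathcal V$. Let $\mathcal W$ be their span.

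Call $\theta$ *regular* if $\det E\ne0$, $D\neq0$, and $a,b$ are coprime. Two assumptions concern the model.

**Assumption 1.** *Some $\theta$, and hence a generic one, is regular.*

**Assumption 2.** *$\mathcal W$ is nondegenerate.*

Assumption 2 holds for every topology in the following classes, where $H$ and $B$ are known.

- **C1** (unknown capacities): $sE-A=\mathrm{diag}\{z\}+H$ with $z_j=s\theta_j$, and all principal minors of $H$ are nonzero. This includes the strictly dissipative case $H+H^{\rm T}>0$.
- **C2** (unknown leaks): $sE-A=\mathrm{diag}\{z\}+H$ with $z_j=s+\theta_j$, and $H$ is arbitrary.
- **C3** (unknown masses and frictions): second-order systems with $a=\det(\mathrm{diag}\{z\}+H)$, $z_j=\Theta_j[s^2\ \ s]^{\rm T}$ and stiffness matrix $H>0$.

Indeed, where exactly the blocks in a set $S$ are infinite, the homogenized $a$ is a nonzero polynomial times the principal minor of $\mathrm{diag}\{z\}+H$ on the complement of $S$. That minor is monic in C2, and is nonzero at $s=0$ in C1 and C3.

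Two further assumptions concern the signals.

**Assumption 3.** *The perturbation is bounded and satisfies $d(\frac{d}{dt})\delta=0$. The minimal such monic polynomial $d$ is unknown, has known degree $n_\delta\ge0$, and is coprime with $c$.*

**Assumption 4.** *The input is piecewise continuous, and $u,x$ are bounded. On some interval $(0,t_e)$, $u$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients of order less than $2N$, where $N=n+n_\delta$.*

Derivatives are taken in the sense of distributions. One jump in $u$, or $N$ distinct sinusoids, provides this excitation.

The goal is a single estimator, driven by $u$ and $y$, such that
$$\lim_{t\to\infty}\|\hat x(t)-x(t)\|=0 \tag{3}$$
for almost every $\theta\in\mathbb R^{n_\theta}$ and every trajectory that meets Assumptions 3 and 4.

## III. Main Result

We first describe the fibres of $F$, then construct the observer, and finally specialize to networks. All proofs are given in the Appendix.

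Although a flip-flop is a global ambiguity, second derivatives detect it.

**Proposition 1.** *Let $\mathcal W$ be nondegenerate and spanned by the entries of $\Psi$, and let $X_K$ not be a projective space. Then $K$ is a flip-flop if and only if, at generic $\theta$, all second derivatives of $\Psi$ in the parameters of $K$ lie in the span of $\Psi$ and its first derivatives in those parameters.*

Write $F=\nu\circ f$, where $f:X\to Y$ and $\nu:Y\to F(X)$ is the normalization. Let $Y^\circ$ be the smooth locus of $Y$, and put $X^\circ=f^{-1}(Y^\circ)$. The next statement is the core of the paper.

**Lemma.** *If $\mathcal W$ is nondegenerate and has no flip-flop, then $f$ is unramified on $X^\circ$.*

**Theorem 1.** *Let $\mathcal W\subset\mathcal V$ be any nondegenerate subspace. There are disjoint flip-flops $K_1,\dots,K_h$, possibly none, with the following properties. Let $\pi:X\to X'$ apply $\pi_{K_i}$ to each $X_{K_i}$ and leave the other blocks unchanged. Then $F=F'\circ\pi$, and a generic fibre of $F'$ is one free orbit of the symmetry group $G$ of $F'$. Hence*
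$$\deg F=|G|\prod_{i=1}^h\deg X_{K_i}. \tag{4}$$
*Moreover, $G\cap\mathrm{Aut}^0X'$ is trivial.*

Under Assumptions 1 and 2, (4) counts the complex parameter vectors with $\det E\neq0$ that share the transfer function of a generic $\theta$. The case of one block settles the classification studied in [16], [17].

**Corollary 1.** *Project a Plücker-embedded complex Grassmannian from a centre disjoint from it. Then the image is a projective space, or the projection is birational onto its image, or it has degree two and its generic fibres are the orbits of a Lagrangian involution.*

We now turn to the observer. Let $\theta$ be regular. As $c$ and $d$ are coprime, the Hautus test shows that (1), extended by $\delta,\dots,\delta^{(n_\delta-1)}$, is observable. Its observer canonical form is
$$\dot\xi=A_0\xi-\eta_ay+\eta_bu,\qquad y=e_1^{\rm T}\xi,\qquad x=T_I(\theta,d)\,\xi .$$
Here $A_0$ is the $N\times N$ upper shift. The vectors $\eta_a,\eta_b$ hold the coefficients of $s^{N-1},\dots,1$ in $da/\det E$ and $db/\det E$.

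Choose $L$ so that $A_L=A_0-Le_1^{\rm T}$ is Hurwitz, and introduce the filters
$$\dot\chi=A_L\chi+Ly,\qquad \dot\Phi=A_L\Phi+[-yI_N\ \ uI_N\ \ 0],$$
with $\chi(0)=0$ and $\Phi(0)=[0\ \ 0\ \ I_N]$. Then $\xi=\chi+\Phi\eta$ exactly, where $\eta=\mathrm{col}\{\eta_a,\eta_b,\xi(0)\}$. With $\bar\varphi=\Phi^{\rm T}e_1$, define
$$\varphi=\int_0^te^{-\tau}\bar\varphi\bar\varphi^{\rm T}d\tau,\qquad \Delta=\det\varphi,\qquad \mathcal Y=\mathrm{adj}(\varphi)\int_0^te^{-\tau}\bar\varphi\,(y-e_1^{\rm T}\chi)\,d\tau .$$
These signals satisfy $\mathcal Y=\Delta\eta$.

The counterpart of the inversion hypothesis of [4] is the existence of a real polynomial $\mathcal G$ and a real polynomial map $\mathcal S$ such that
$$\mathcal G(\psi(\theta))\,\theta\equiv\mathcal S(\psi(\theta)),\qquad \mathcal G\circ\psi\not\equiv0. \tag{5}$$

**Proposition 2.** *Let $\theta$ be regular and Assumptions 3 and 4 hold.*

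*1) $\Delta(t)\ge\Delta(t_e)>0$ for all $t\ge t_e$.*

*2) If (5) holds, there are a polynomial $\mathcal P$ and a polynomial map $\mathcal Q$, depending only on the model and $n_\delta$, with the following property. Whenever $\mathcal G(\psi(\theta))\ne0$, the vector $\kappa=\mathrm{col}\{\eta,\mathrm{vec}\,T_I\}$ satisfies $\mathcal P(\eta)\kappa=\mathcal Q(\eta)$ with $\mathcal P(\eta)\neq0$.*

Take an integer $\rho$ larger than the degrees of $\mathcal P$ and $\mathcal Q$. Then $\mathcal M=\Delta^\rho\mathcal P(\mathcal Y/\Delta)$ and $\mathcal Y_\kappa=\Delta^\rho\mathcal Q(\mathcal Y/\Delta)$ are polynomials in $\Delta$ and $\mathcal Y$. So the observer
$$\dot{\hat\kappa}=-\Gamma\mathcal M(\mathcal M\hat\kappa-\mathcal Y_\kappa),\qquad \hat x=\hat T_I(\chi+\Phi\hat\eta),\qquad\Gamma>0, \tag{6}$$
contains no division.

**Theorem 2.** *For system (1), (2) under Assumptions 1 and 2, the following are equivalent:*

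- *(a) some estimator, causal or not, achieves the goal (3);*
- *(b) for almost every real $\theta$, no other real parameter with $\det E\ne0$ has the same transfer function;*
- *(c) a rational inverse (5) exists;*
- *(d) there is no flip-flop and no nontrivial symmetry.*

*When they hold, the observer (6) achieves (3) at an exponential rate.*

So, in this class, the postulated inverse is necessary for any estimator, and Theorem 1 lists the ways in which it can fail to exist. Knowing that the parameters are positive does not remove the obstructions in the basic network classes.

**Proposition 3.** *In class C2, and in class C1 when all principal minors of $H$ are positive, Theorem 2 remains true with all parameters in (a) and (b) restricted to be positive.*

In these classes (d) can be read from the graph. The first criterion holds for all admissible values of the known couplings.

**Corollary 2.** *Consider C1 or C2 with $n\ge2$, $B=e_k$ and $C=e_l$. Let $H$ be symmetric, with nonpositive off-diagonal entries and a connected graph, and let $H>0$ in C1. Give edge $ij$ the weight $|H_{ij}|/\sqrt{H_{ii}H_{jj}}$ in C1 and $|H_{ij}|$ in C2. Then (3) is achievable if and only if the graph is not a path with ends $k,l$, and no nontrivial automorphism of the weighted graph preserves $\{k,l\}$.*

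For a directed network, draw an arc $j\to i$ if $i\ne j$ and $H_{ij}\ne0$. Add a vertex 0, with arcs $0\to j$ if $B_j\ne0$ and $j\to0$ if $C_j\ne0$.

**Corollary 3.** *Consider C1 or C2 with a fixed zero pattern for which this digraph is strongly connected. For almost all values of the known nonzero entries, (3) is achievable if and only if there is no set $K\subset\{1,\dots,n\}$ with $|K|\ge2$ such that every simple directed cycle meeting $K$ lies in $K$ or contains $K$.*

## IV. Examples

All values in this section are exact.

*A flip-flop.* Take C2 on a path of three nodes, with zero diagonal, couplings $-2$, $B=e_1$ and $y=x_3$. The vectors $\theta=(2,9,7)$ and $\theta'=(5,3,10)$ both give
$$\frac ba=\frac{4}{s^3+18s^2+87s+90}.$$
For $u=90$ and $\delta=0$, their equilibria are $(59,14,4)$ and $(26,20,4)$. The outputs agree and the physical states differ.

If the sensor is moved to $y=x_2$, Corollary 2 guarantees a rational inverse. Here $b=2(s+\theta_3)$ gives $\theta_3$, the value $a(-\theta_3)=4(\theta_3-\theta_1)$ gives $\theta_1$, and the trace gives $\theta_2$.

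*A large network.* Take C2 on an $m\times m$ grid with $m\ge4$ and equal negative couplings. Place the actuator and the sensor at node $(1,2)$. No nontrivial automorphism fixes this node, so one sensor determines all $m^2$ states for almost all values of the $m^2$ unknown leaks. At a corner, the diagonal reflection makes this impossible.

*Assumption 2 cannot be omitted.* After reparameterization, the lossless example of [4] has $z_j=s\theta_j$, $a=z_1z_2z_3+z_1+z_3$ and $b=z_1z_2+1$. Thus
$$\mathcal W=\mathrm{span}\{1,\ \theta_1+\theta_3,\ \theta_1\theta_2,\ \theta_1\theta_2\theta_3\}.$$
The set $\{1,2,3\}$ meets Definition 2, yet the inverse is rational. The space is degenerate, with a common zero at $\theta_1=0$, $\theta_2=\infty$. Adding known positive losses to all three elements puts the system in C1.

## V. Conclusion

For generically minimal, nondegenerate systems with independent parameter blocks, generic reconstruction of the physical state, global identifiability and rational invertibility are equivalent. They fail only through flip-flops and symmetries. When they hold, a division-free observer converges exponentially under finite excitation, despite an unknown nonresonant exosystem of known order.

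The results do not cover degenerate systems, parameters repeated in several blocks, or measurement noise. We give no bound on the size of the polynomials in (5).

## Appendix

Let $\mathcal L=F^*\mathcal O(1)$ be the very ample line bundle on $X$ whose space of sections is $\mathcal V$. On a closed subvariety $P$, any $\dim P$ sections of $\mathcal L$ have a common zero. Nondegeneracy therefore gives
$$\dim\mathcal W|_P\ge\dim P+1. \tag{A1}$$
In particular $F$ contracts no curve. So $F$ is finite, and it is an immersion on a dense open set $X^*$.

Let $\hat F$ be a local vector-valued lift of $F$. Call a smooth irreducible subvariety $P$ *flat at* $o\in P\cap X^*$ if, at $o$, the second derivatives of $\hat F|_P$ lie in the span of $\hat F$ and the first derivatives of $\hat F|_P$. This does not depend on the lift or the coordinates. If $P$ is flat on a nonempty open subset, that span is locally constant there, and so
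$$\dim\mathcal W|_P=\dim P+1. \tag{A2}$$

### A. Proof of Proposition 1

For a point $w$ of the product of the factors outside $K$, let $\mathcal W_w\subset\mathcal V_K$ be the restriction of $\mathcal W$ to the slice $X_K\times\{w\}$.

If $K$ is a flip-flop, the values of $\hat F$ on each slice lie in a space of dimension $n_K+1$. At a point of $X^*$, this space is spanned by $\hat F$ and its first derivatives along the slice. So the slice is flat there.

Conversely, suppose generic slices are flat at their generic points. By (A2), $\dim\mathcal W_w=n_K+1$ for generic $w$. Rank cannot increase under specialization, so (A1) gives the same dimension for every $w$. Hence $w\mapsto\mathcal W_w$ is a morphism into the Grassmannian of $(n_K+1)$-dimensional subspaces of $\mathcal V_K$.

The subspaces with a common zero on $X_K$ form the zero set of the Chow form, a homogeneous polynomial in the Plücker coordinates [22, Ch. 3]. The complement of this hypersurface is affine and contains every $\mathcal W_w$. A morphism from a connected projective variety to an affine variety is constant. Thus all $\mathcal W_w$ equal $\mathcal W_K$, which has dimension $n_K+1$. ∎

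### B. Proof of the Lemma

Suppose $\det df$ vanishes somewhere on $X^\circ$, and let $R$ be the closure in $X$ of its zero divisor. We construct a flip-flop.

*Step 1: lines deform in $Y$.* The nonzero effective divisor $R$ has positive degree on the lines of some factor $X_i$. As $Y$ is normal and $f$ is finite, $X\setminus X^\circ$ has codimension at least two. Since $X$ is homogeneous, a general translate of a line misses this set. So a generic point $o\in X^*\cap X^\circ$ lies on a line $\ell\subset X^\circ$ along the factor $X_i$.

The map $f$ is a local isomorphism at $o$, and $\nu$ is an immersion at $f(o)$. We identify $T_oX$ with $T_{f(o)}Y$.

Let $\gamma_0:\mathbb P^1\to Y^\circ$ parameterize $f|_\ell$, with $\gamma_0(0)=f(o)$. The bundle $\gamma_0^*TY$ contains the globally generated bundle $TX|_\ell$ as a subsheaf of full rank, so it is globally generated. Its degree is $k+1$, where
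$$k=m_i+p_i-1+R\cdot\ell\ \ge\ m_i+p_i . \tag{A3}$$

The space of maps $\gamma:\mathbb P^1\to Y^\circ$ with $\gamma(0)=f(o)$ is smooth wherever $H^1(\gamma^*TY(-1))=0$, with tangent space $H^0(\gamma^*TY(-1))$ [23, II.1.7]. Choose an irreducible open neighbourhood $\mathcal H$ of $\gamma_0$ in this space on which $\gamma^*TY$ is globally generated.

For $\gamma\in\mathcal H$, the map $\nu\circ\gamma$ has degree one, so it embeds $\mathbb P^1$ as a straight line. The normal bundle of $\gamma$ maps to that of this line, which is a sum of copies of $\mathcal O(1)$, and the map is injective at 0. So its summands have degree 0 or 1, and
$$\gamma^*TY\cong\mathcal O(2)\oplus\mathcal O(1)^{k-1}\oplus\mathcal O^{\,n_\theta-k}. \tag{A4}$$

Put $v(\gamma)=\gamma'(0)\in T_oX$. The differential of $v$ is the evaluation of $H^0(\gamma^*TY(-1))$ at 0, which has rank $k$. Therefore the Zariski closure $\mathcal C$ of $v(\mathcal H)$ has dimension at least $k$.

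*Step 2: the directions of these lines.* Write $T_oX=\bigoplus_jT_j$, where $T_j$ is the space of $m_j\times p_j$ matrices. Let $\mu_j$ be the largest rank of the component $v_j(\gamma)$ on $\mathcal H$. All these ranks are attained on a dense open set $\mathcal H'$. We have
$$\mathcal C\subset\mathcal C_\mu:=\{v:\ \mathrm{rank}\,v_j\le\mu_j\text{ for all }j\},$$
and $\mathcal C_\mu$ is irreducible of codimension $\sum_j(m_j-\mu_j)(p_j-\mu_j)$.

Fix $\gamma\in\mathcal H'$. Let $Z$ be the component of $f^{-1}(\gamma(\mathbb P^1))$ through $o$. It is a complete curve, smooth at $o$, with tangent $v(\gamma)$. Its projection to $X_j$ is a family of $m_j$-planes. Let their intersection $S_j^-$ have dimension $m_j-\alpha_j$, and let their sum $S_j^+$ have dimension $m_j+\beta_j$. The projection stays in the Grassmannian of planes between $S_j^-$ and $S_j^+$, so $\mu_j\le\min(\alpha_j,\beta_j)$.

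The cotangent space of $X_j$ at a plane $S$ consists of the endomorphisms of $\mathbb C^{m_j+p_j}$ that vanish on $S$ and take values in $S$. A section of $T^*X_j$ over the normalization of $Z$ is therefore a constant endomorphism that vanishes on $S_j^+$ and takes values in $S_j^-$. These sections form a space of dimension $(m_j-\alpha_j)(p_j-\beta_j)$.

By (A4), $\gamma^*T^*Y$ has $n_\theta-k$ sections that are independent at 0. Their pullbacks by $df$ are sections of $T^*X$ over the normalization of $Z$, and they are independent at $o$. Hence
$$n_\theta-k\le\sum_j(m_j-\alpha_j)(p_j-\beta_j)\le\sum_j(m_j-\mu_j)(p_j-\mu_j)\le n_\theta-\dim\mathcal C\le n_\theta-k .$$
Equality holds throughout. So $\mathcal C=\mathcal C_\mu$ has dimension $k$, and $\alpha_j=\beta_j=\mu_j$ whenever $\mu_j<\min(m_j,p_j)$. Define
$$K=\{j:\mu_j\ge1\},\qquad J=\{j:\mu_j=1<\min(m_j,p_j)\}.$$
Then $Z$ is constant in the factors outside $K$. For $j\in J$, it projects onto the line tangent to $v_j(\gamma)$.

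Since $v(\gamma_0)\in\mathcal C$, we have $\mu_i\ge1$. The matrices of rank at most one in $T_i$ form a cone of dimension $m_i+p_i-1$, which is less than $k$ by (A3). Consequently
$$\textstyle\sum_j\mu_j\ge2. \tag{A5}$$

*Step 3: flatness.* Call $P=\prod_jP_j$ a *$\mu$-subvariety* if $P_j$ is a point for $j\notin K$, a linear subspace of $X_j$ of positive dimension for $j\in J$, and all of $X_j$ for $j\in K\setminus J$. We show that every $\mu$-subvariety through $o$ is flat at $o$.

Use the standard affine chart centred at $o$, identified with $T_oX$. In this chart such a $P$ is the linear subspace $T_oP$. For $v=v(\gamma)$ with $\gamma\in\mathcal H'$, the curve $Z$ lies in
$$T(v)=\bigoplus_{j\in J}\mathbb Cv_j\ \oplus\bigoplus_{j\in K\setminus J}T_j .$$
As $F(Z)$ is a straight line, differentiating twice along $Z$ gives
$$\partial_v^2\hat F(o)\in\mathbb C\hat F(o)+d\hat F_o(T(v)). \tag{A6}$$

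On the set of $v\in\mathcal C_\mu$ with $v_j\ne0$ for all $j\in J$, the right side has constant dimension. So (A6) is a closed condition on this set. It holds on the dense subset $v(\mathcal H')$, and hence on the whole set.

It follows that the quadratic map $v\mapsto\partial_v^2\hat F(o)$, taken modulo $\mathbb C\hat F(o)+d\hat F_o(T_oP)$, vanishes on $T_oP\cap\mathcal C_\mu$. Choose a basis of $T_oP$ consisting of rank-one matrices, each in a single factor. Every basis vector lies in $\mathcal C_\mu$. So does every sum of two, because in each factor of $K$ either $\mu_j\ge2$ or all tangent vectors of $P_j$ have rank at most one. The quadratic map therefore vanishes on all of $T_oP$, and $P$ is flat at $o$.

The tuple $\mu$ may depend on $o$, but there are only finitely many tuples. For each one, the points at which all $\mu$-subvarieties are flat form a constructible set. So one tuple satisfying (A5) works on a dense open set $U\subset X^*$. For this tuple, every $\mu$-subvariety that meets $U$ satisfies (A2).

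*Step 4: $J$ is empty.* Suppose $j\in J$. Then $X_j$ contains planes through every point, and $|K|\ge2$ by (A5). Take a $\mu$-subvariety $P=\mathbb P^2\times P'$ through a point $o\in U$, with $\mathbb P^2\subset X_j$ and $\dim P'\ge1$.

Let $\lambda_1,\lambda_2$ be independent linear forms on $\mathbb P^2$ that vanish at $o_j$, and put $\lambda_3=\lambda_1+\lambda_2$. Each $\{\lambda_t=0\}\times P'$ is also a $\mu$-subvariety through $o$. By (A2), $\mathcal W|_P$ has a nonzero member vanishing on it. This member has the form $\lambda_t\otimes w_t$.

All three members vanish on $\{o_j\}\times P'$, which has codimension two in $P$. By (A1) and (A2) they are linearly dependent. Comparing the coefficients of $\lambda_1$ and $\lambda_2$ shows that $w_1,w_2,w_3$ are proportional. So the independent members $\lambda_1\otimes w_1$ and $\lambda_2\otimes w_2$ vanish on the same divisor $\mathbb P^2\times\{w_1=0\}$ of $P$. Together with (A2), this contradicts (A1).

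Hence $J=\emptyset$, and the $\mu$-subvarieties are the slices $X_K\times\{w\}$. They are flat on $U$, and by (A5) $X_K$ is not a projective space. By Proposition 1, $K$ is a flip-flop. ∎

### C. Proofs of Theorem 1 and Corollary 1

If $K$ is a flip-flop, then $\mathcal W\subset\mathcal W_K\otimes\mathcal V_{K^c}$, with $\mathcal V_\emptyset=\mathbb C$. So $\mathcal W$ descends through $\pi_K\times\mathrm{id}$ to $\mathbb P^{n_K}\times X_{K^c}$, which is again a product of Grassmannians. It stays nondegenerate because $\pi_K$ is onto.

A flip-flop of the new product corresponds to a flip-flop of the old one with the same space $\mathcal W_K$. Each such step reduces $\dim\mathcal V$. After finitely many steps we reach $F=F'\circ\pi$, where $F'$ has no flip-flop. It remains to treat $F'$, so we drop the primes.

By the Lemma, $X^\circ\to Y^\circ$ is a finite unramified covering. The space $X^\circ$ is simply connected, since $X$ is and $X\setminus X^\circ$ has complex codimension at least two. So the deck group acts simply transitively on each fibre.

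A deck transformation preserves $F$, and hence $\mathcal L|_{X^\circ}$. By Hartogs' theorem it acts linearly on $\mathcal V$, so it extends to a symmetry of $X$. Conversely, every symmetry is a deck transformation. As $\nu$ is birational, this proves the description of the fibres and (4).

Let $g\in G\cap\mathrm{Aut}^0X$. It has finite order, so it is induced by matrices that are diagonal in suitable bases. Let $\hat g$ be their action on $\mathcal V^*$, and let $\Lambda$ be the linear map on $\mathcal V^*$ that induces $F$. Since $F\circ g=F$, the maps $\Lambda\hat g$ and $\Lambda$ differ on $X$ by a regular function, which must be a constant $\lambda$.

The coordinate points of $X$ give an eigenbasis of $\hat g$. By nondegeneracy none of these vectors lies in $\ker\Lambda$. So all eigenvalues equal $\lambda$, and $g$ is the identity. This proves Theorem 1.

For Corollary 1, a flip-flop means that the image is a projective space. Otherwise $G$ embeds in $\mathrm{Aut}X/\mathrm{Aut}^0X$, which has order at most two. A nontrivial automorphism that preserves the fibres of such a projection is a Lagrangian involution by [16]. ∎

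### D. Proof of Proposition 2

1) Suppose $\bar\varphi^{\rm T}\mathrm{col}\{p,q,w\}=0$ on $[0,t_e]$. Read $p,q\in\mathbb R^N$ as polynomials of degree less than $N$, and let polynomials act as differential operators. We have $e_1^{\rm T}\mathrm{adj}(sI-A_L)=[s^{N-1}\ \cdots\ 1]$, so applying $\det(sI-A_L)$ gives $py=qu$.

From $ay=bu+c\delta$ we obtain $d\,(pb-qa)\,u=0$. This equation has order less than $2N$, so $pb=qa$ by Assumption 4. By coprimeness, $p=ha$ and $q=hb$ for a polynomial $h$ of degree less than $n_\delta$. Then $hc\,\delta=py-qu=0$. So $d$ divides $hc$, and Assumption 3 forces $h=0$.

Finally, $e_1^{\rm T}e^{A_Lt}w\equiv0$ gives $w=0$. Hence $\varphi(t_e)>0$, and $\varphi$ is nondecreasing.

2) The polynomials $\bar a=a/\det E$ and $\bar b=b/\det E$ are the unique solution of
$$(s^N+\eta_a(s))\,\bar b=\eta_b(s)\,\bar a$$
with $\bar a$ monic of degree $n$ and $\deg\bar b<n$. This system is linear in their coefficients, and its normal equations express $\psi$ rationally in $\eta$.

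Next, $d$ is the quotient of $s^N+\eta_a(s)$ by the monic $\bar a$, and $\theta=\mathcal S(\psi)/\mathcal G(\psi)$. The matrix $T_I$ is rational in $(\theta,d)$. Its denominators are products of $\det E$ and the determinant of the extended observability matrix.

Each step is a fixed quotient of polynomials whose denominator is nonzero at the true argument. Composing them and clearing denominators gives $\mathcal P$ and $\mathcal Q$. ∎

### E. Proof of Theorem 2

*(d) implies (c).* By Theorem 1, $F$ is birational onto its image, so (5) holds with complex polynomials. Taking real or imaginary parts gives real ones.

*(c) implies (a) and (b).* Let $\theta$ be regular with $\mathcal G(\psi(\theta))\ne0$. Any parameter with $\det E\ne0$ and the same transfer function has the same $\psi$, and so equals $\theta$. This proves (b).

By Proposition 2, $\mathcal Y_\kappa=\mathcal M\kappa$, and $|\mathcal M|\ge\Delta(t_e)^\rho|\mathcal P(\eta)|>0$ for $t\ge t_e$. The error $\tilde\kappa=\hat\kappa-\kappa$ obeys $\dot{\tilde\kappa}=-\Gamma\mathcal M^2\tilde\kappa$ and decays exponentially. So does $\hat x-x$, because $\chi$ and $\Phi$ are bounded.

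*Each of (a) and (b) implies (d).* Suppose (d) fails. We first prove:

$(*)$ Outside any null set there are real $\theta\ne\theta'$ with $F(\theta)=F(\theta')$.

Suppose there is no flip-flop, and let $g$ be a nontrivial symmetry. Its complex conjugate $\bar g$ is also a symmetry. Every component of $\mathrm{Aut}X$ has a real element, so $\bar g$ and $g$ lie in the same component. By the last claim of Theorem 1, $\bar g=g$. Then $\theta'=g(\theta)$ works for almost every $\theta$.

Now let $K$ be a flip-flop. The space $\mathcal W_K$ has a real basis, so we get a map $\pi_K:X_K(\mathbb R)\to\mathbb{RP}^{n_K}$ with finite fibres. If it were injective, invariance of domain and compactness would make it a homeomorphism. But the mod 2 Betti numbers of the source sum to $\prod_{j\in K}\binom{m_j+p_j}{m_j}$, which exceeds the sum $n_K+1$ for the target. So it is not injective.

In fact an open set of values has at least two preimages. Every point has arbitrarily small neighbourhoods that map properly into balls around its image. If one such map has degree 0 mod 2, a regular value in its image has at least two preimages, and so do nearby values. If all have degree 1, then $\pi_K$ is open, and any two points with a common image give the required open set.

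The same is then true of $\pi_K\times\mathrm{id}$. This map sends null sets, including the set of infinite parameter values, to null sets. That proves $(*)$.

Statement $(*)$ contradicts (b). To contradict (a), take such $\theta,\theta'$ regular and outside the exceptional set of the estimator. Put $\bar A=E^{-1}A$, $\bar B=E^{-1}B$ and $\bar c=c/\det E$, with primes for $\theta'$. The minimal realizations $(\bar A,\bar B,C)$ and $(\bar A',\bar B',C)$ are related by a similarity $T$.

We claim $T\ne I$. Otherwise the matrix (2) at $\theta'$ equals $E'E^{-1}$ times its value at $\theta$. As (2) is affine, its value at $\theta+\tau(\theta'-\theta)$ is then $I+\tau(E'E^{-1}-I)$ times its value at $\theta$. So $F$ would be constant on a line, which is impossible.

Let $u$ be a sum of $N$ sinusoids with distinct frequencies $\omega_j>0$ and $a(\mathrm i\omega_j)\ne0$. Let $\delta$ be a sum of $n_\delta$ exponentials with distinct negative exponents that are not roots of $acc'$. Define $\delta'$, with the same exponents, by $\bar c'\delta'=\bar c\,\delta$. For each system, take the solution that is a combination of the forcing exponentials.

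Both trajectories meet Assumptions 3 and 4, and they have the same $u$ and $y$. The oscillating part of $x'-x$ has amplitudes that are nonzero multiples of
$$(T-I)(\pm\mathrm i\omega_jI-\bar A)^{-1}\bar B .$$
By controllability the vectors $(\pm\mathrm i\omega_jI-\bar A)^{-1}\bar B$ span $\mathbb C^n$, so some amplitude is nonzero. Hence $x'-x$ does not tend to zero, and no estimate converges to both states. ∎

### F. Proofs for Networks

In C2, shift $\theta$ so that $H_{jj}=0$. In C1, rescale so that $H_{jj}=1$, using a symmetric scaling in Corollary 2. Let $a_K$ be the principal minor of $\mathrm{diag}\{z\}+H$ on $K$. Setting $s=0$ in C2, or $s=1$ in C1, turns $z$ into $\theta$. We use two facts.

**Fact 1.** *If $K$ is a flip-flop, the coefficients $f_0,\dots,f_{|K|}$ of $a_K$ in $s$, indexed by their degree in $\theta$, form a basis of $\mathcal W_K$.*

Indeed, $a_K$ is the coefficient of $\prod_{j\notin K}\theta_j$ in $a$, and the $f_t$ have distinct degrees. In C2, $f_t$ is the elementary symmetric polynomial of degree $t$ plus terms of degree at most $t-2$. In C1, $f_t$ is homogeneous, and its coefficients are principal minors of $H$.

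**Fact 2.** *Every symmetry is a permutation of the normalized parameters that preserves $a$ and $b$.*

A symmetry permutes the $\theta_j$ and applies a Möbius map to each. It preserves the zero divisors and the ratios of members of $\mathcal W$. The member 1 has divisor $\bigcup_j\{\theta_j=\infty\}$. So the Möbius maps are affine, and all members are invariant.

In C2, invariance of $\sum_j\theta_j$ makes the slopes 1. Invariance of $a(0)$, which has no terms of degree $n-1$, removes the shifts. In C1, invariance of $\prod_j\theta_j$ removes the shifts. Invariance of $\sum_j1/\theta_j$, a ratio of two members, makes the slopes 1.

**Proof of Proposition 3.** It suffices to prove $(*)$ in the positive orthant. By Fact 2, a symmetry maps vectors with large positive entries to positive vectors.

For a flip-flop, $\pi_K$ is given by $(f_1,\dots,f_{|K|})$, and the leading parts have positive coefficients. Let $\theta_{\sigma(1)}\gg\dots\gg\theta_{\sigma(|K|)}\gg1$ for an ordering $\sigma$ of $K$. Then $\partial\log f_t/\partial\log\theta_{\sigma(j)}$ tends to 1 if $j\le t$ and to 0 otherwise. So the Jacobian has the sign of $\sigma$.

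A smooth map whose Jacobian takes both signs on a connected open set is not injective. The mod 2 degree argument above then applies within the orthant. ∎

**Proof of Corollary 2.** As a polynomial in $z$,
$$b=\sum_{Z}\Big(\prod_{ij\in Z}|H_{ij}|\Big)\,a_{Z^c},$$
where $Z$ runs over the simple paths from $k$ to $l$, and $Z^c$ is the set of nodes off $Z$. Leading terms cannot cancel. So $b$ has degree $n-1-\mathrm{dist}(k,l)$, and it is independent of $z_j$ exactly when $j$ lies on every such path.

A factorization of the multi-affine polynomial $a$ would split the nodes into two groups. Comparing $2\times2$ principal minors would give $H_{ij}=0$ between the groups. So $a$ is irreducible, and $\{a=b=0\}$ has codimension at least two. A generic line $s\mapsto z(s)$ misses this set; in C1 this uses $a\ne0$ at $z=0$. Hence Assumption 1 holds.

By Fact 2, a symmetry preserves the $2\times2$ principal minors, and therefore the weights. It also preserves the set of nodes common to all paths from $k$ to $l$. Within that set, $\{k,l\}$ is the unique pair at greatest distance. Conversely, an automorphism preserving $\{k,l\}$ preserves $a$ and $b$. So the symmetries are exactly the automorphisms in the statement.

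Suppose the set of all nodes is a flip-flop. Each nonconstant member of $\mathrm{span}\{f_t\}$ involves every variable, while $b$ omits $z_k$. So $b$ is constant, which means that the graph is a path with ends $k,l$. Conversely, such a path has constant $b$ and is a flip-flop.

Suppose a proper subset $K$ is a flip-flop. Choose a node $m\notin K$ adjacent to $K$, and put $v=(H_{jm})_{j\in K}\neq0$. Let $H_K$ be the principal submatrix on $K$. Then
$$a_{K\cup\{m\}}=(z_m+H_{mm})\,a_K-w,\qquad w=v^{\rm T}\mathrm{adj}(\mathrm{diag}\{z_K\}+H_K)\,v,$$
so $w(\theta_K)\in\mathcal W_K$. In $w$, the monomial that omits only $z_i$ has coefficient $v_i^2$. By Fact 1, all $v_i$ equal one number $v_0\ne0$.

The monomial that omits only $z_i,z_j$ has coefficient $-2v_0^2H_{ij}$ in C2 and $2v_0^2(1-H_{ij})$ in C1. By Fact 1, these coefficients are constant in C2 and proportional to $1-H_{ij}^2$ in C1. In both cases $H_{ij}$ is the same for all distinct $i,j\in K$.

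So all members of $\mathcal W_K$ are symmetric polynomials, and every transposition within $K$ is a symmetry. The corollary now follows from Theorem 2. ∎

**Proof of Corollary 3.** Every node has a self-loop in $E^{-1}A$, is reachable from the input and reaches the output. By Lin's theorem [24] the system is generically minimal, so Assumption 1 holds.

Put $w_j=z_j+H_{jj}$. Both $a$ and $b$ are sums over families of disjoint cycles. For $a$ the families avoid vertex 0, and for $b$ they cover it. Each family contributes its signed weight times the product of $w_j$ over the uncovered nodes.

Suppose $K$ has the stated property. A family either has a cycle that contains $K$ and leaves it, or splits into cycles inside $K$ and cycles disjoint from $K$. So $a$ and $b$ each have the form $p+qa_K$, with $p,q$ independent of $z_K$. The constant 1 lies in the span of the coefficients of $a_K$, so $K$ is a flip-flop.

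Conversely, suppose (d) fails on a set of weights of positive measure. The conditions "$\dim\mathcal W_K\le|K|+1$" and "the permutation $\sigma$ preserves $a,b$" are algebraic in the normalized weights, and there are finitely many of them. So one of them, with $|K|\ge2$ or $\sigma\ne\mathrm{id}$, holds for all weights.

Set all weights to zero except those on one cycle $Z$. Then $a$ and $b$ involve just the two products $\prod_jw_j$ and $\prod_{j\notin Z}w_j$.

In the case of a permutation, $\sigma$ therefore preserves the node set of every cycle. Then $K=\{j,\sigma(j)\}$ has the stated property for any $j$ moved by $\sigma$.

In the case of a set $K$, let $Z$ meet $K$ without lying in it. The coefficients of $\prod_{j\in K}w_j$ already span $\mathcal W_K$, so all its members are symmetric. But $\mathcal W_K$ also contains $\prod_{j\in K\setminus Z}(\theta_j+H_{jj})$, which is symmetric only if $K\subset Z$. So $K$ has the stated property, and Theorem 2 completes the proof. ∎
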